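\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\geff}{g_{\mathrm{eff}}}
\newcommand{\Bsum}{\hat B_{\mathtt{sum}}}
\newcommand{\Bhard}{\hat B_{\mathtt{hard}}}

\title{Optimal Multi-response Regression from Aggregated Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Regression from aggregated labels is the task of fitting a linear model when each group of $g$ samples comes with an unordered list of $g$ responses. Shen, Yu, Sanghavi and Dhillon bounded the error of two estimators for this task. One bound can exceed the fully supervised rate by a factor $\sqrt g$, and the other does not vanish with the sample size. We determine the optimal rate in their model, for any number of response coordinates and any singular values of a coefficient matrix whose rank is below the feature dimension. The rate is governed by an explicit effective group size between $1$ and $g$, and all constants are universal. Given the variances and sufficiently many groups, a closed-form soft assignment estimator attains it. The matching lower bound comes from a dimension-free estimate of the Fisher information in a shuffled Gaussian sample.
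\end{abstract}

\section{Introduction}
Learning from aggregated labels asks for a predictor on individual samples when the annotations belong to groups. For instance, tags may be recorded for a document although predictions are needed for its paragraphs. Shen, Yu, Sanghavi and Dhillon~\cite{SYSD} studied this form of weak supervision in extreme multi-label classification. Their method hands each label of a group to one member and then trains a standard model.

To explain when this helps, they analyzed a Gaussian regression model with $m$ groups of size $g$, $d$ features and $l$ response coordinates. The features have variance $\sigma_1^2$ between groups and $\sigma_2^2$ within groups, and the noise has variance $\sigma_e^2$. Their Theorem~1 compares regression on group sums with regression after label assignment. The first bound is far from the fully supervised rate when groups are heterogeneous. The second contains a bias term that is at least as large as the error of the first estimator. The theorem therefore leaves open how much can be gained from assignment.

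In this paper, we show that the optimal spectral norm error is of order
\begin{equation}\label{eq:rate}
\sigma_e\sqrt{\frac{d+l}{m\,(g\sigma_1^2+\geff\,\sigma_2^2)}},
\qquad \geff=\E\,\frac{gL}{g-1+L},
\end{equation}
where $L$ is the likelihood ratio between a matched and an unmatched feature--response pair, evaluated at a matched pair. Regression on group sums has rate \eqref{eq:rate} with $1$ in place of $\geff$. An oracle that knows all correspondences has $g$ in its place. The contributions are as follows.
\begin{itemize}
\item We give an estimator that assigns responses softly and cancels the resulting bias in the estimating equation exactly. It solves two linear systems (\textbf{Section~\ref{sec:alg}}).
\item We prove that it attains \eqref{eq:rate} for every coefficient matrix once $m$ exceeds $dl$ by a polylogarithmic factor. For $d\ge 2l$, we prove a matching finite-sample lower bound for each fixed list of singular values (\textbf{Section~\ref{sec:analysis}}).
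\item We locate the signal strength at which aggregation stops affecting the rate. We also extend the lower bound, for large $m$, to every $l$ and every matrix of rank less than $d$ (\textbf{Section~\ref{sec:ext}}).
\end{itemize}

\section{Related Work}
\paragraph{Learning from aggregated labels.}
The closest result is Theorem~1 of~\cite{SYSD}, recalled in Section~\ref{sec:setup}. Javanmard et al.~\cite{JCM} compare group-level and instance-level losses when only aggregate responses are released. Chen, Gentile, Kaplan and Koren~\cite{CGKK} treat agnostic learning with hidden correspondences. For $n$ samples in groups of size $g$, their effective sample size is $n/g$, which they show is optimal in the worst case over distributions. For the Gaussian model with $\sigma_1=0$, we obtain the instance-dependent value $n\geff/g$, which can be as large as $n$.

\paragraph{Shuffled regression and broken samples.}
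With a single group, the problem becomes shuffled regression. Results there concern denoising~\cite{PWC}, permutation recovery~\cite{LWX}, and thresholds for detection and consistent estimation with a scalar response~\cite{GWX}. Inference from an unpaired sample is known as the broken sample problem~\cite{DG,BH,JWX}. Its lower bounds commonly use the second moment of the likelihood ratio against independence. We need to control the information under strong dependence, and use a different argument. Bi, Schmitzer and Stier~\cite{BSS} estimate a parametric density from many broken batches. Their pseudo-likelihood regards a pair from a batch as matched with probability $1/g$, and our weights are the posterior probabilities in that mixture. A related mixture is used for partially shuffled regression in~\cite{SDB}. To our knowledge, none of these works gives matching rates that depend on the spectrum and hold uniformly in $g$ and $l$.

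\paragraph{Others.}
Our estimating equation is a form of weighted score matching~\cite{Hyv}. Debiasing by subtracting marginal terms is familiar from learning with label proportions; see~\cite{CGKK} and its references. The lower bound combines a de Bruijn identity and gradient commutation~\cite{BGL}, in the spirit of the I-MMSE relation~\cite{GSV}, with the cavity idea of comparing systems whose sizes differ by one~\cite{ASS}. The threshold in Section~\ref{sec:ext} agrees with the one for almost exact alignment of Gaussian databases with a known joint law~\cite{DCK19,DCK23}.

\section{Problem Setup and Preliminaries}\label{sec:setup}
We first recall the model of~\cite{SYSD}, and then show on an example what the known bounds miss.

\paragraph{Formulation.}
There are $n=mg$ samples in $m$ groups of size $g\ge2$. Sample $i$ of group $j$ has feature and response
\[
x_i=\mu_j+x_i'\in\R^d,\qquad z_i=B^{\star\top}x_i+\xi_i\in\R^l,
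\]
where $\mu_j\sim\cN(0,\sigma_1^2I_d)$, $x_i'\sim\cN(0,\sigma_2^2I_d)$ and $\xi_i\sim\cN(0,\sigma_e^2I_l)$ are all independent. The responses of each group are observed in an unknown order. Our upper bound allows arbitrary orders, and our lower bounds hold for independent uniformly random orders. We take $\sigma_1\ge0$ and $\sigma_2,\sigma_e>0$ to be known. The goal is to estimate $B^\star\in\R^{d\times l}$ in the spectral norm $\|\cdot\|$.

\paragraph{Deficiency of existing bounds.}
Let $\Bsum$ be least squares on the group sums. Let $\Bhard$ be least squares after each response is assigned to the sample in its group with the smallest residual under $\Bsum$. Write $\mathcal R_1,\mathcal R_2$ for their errors and $\sigma_x^2=\sigma_1^2+\sigma_2^2$. Theorem~1 of~\cite{SYSD} states that, if $\|B^\star\|=1$ and $m\ge c_0\,p\,d\log^2d$, then with high probability
\begin{equation}\label{eq:old}
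\mathcal R_1\lesssim\frac{\sigma_e}{\sqrt{p(g\sigma_1^2+\sigma_2^2)}},\qquad
\mathcal R_2\lesssim\frac{\sigma_e}{\sqrt{pg\sigma_x^2}}
+\sqrt{\frac{\sigma_e^2}{\sigma_x^2}+\mathcal R_1^2}\,\sqrt{\frac{\sigma_e^2}{\sigma_x^2}+1}.
\end{equation}
The dependence on $l$ is not tracked there.

As an example, let $\sigma_1=0$ and $\sigma_2=\sigma_e=1$, and let $B^\star$ have $l=\lceil2\log_2g\rceil$ orthonormal columns. Then $\Bsum$ has error of order $\sqrt{gd/n}$, and the bound on $\mathcal R_2$ is a constant. We will see that the oracle rate $\sqrt{d/n}$ is attainable here.

\section{Algorithms}\label{sec:alg}
The estimator follows one principle:
\begin{quote}
\textit{The assignment should affect the \textbf{variance} of the estimating equation, but not its mean at the true parameter.}
\end{quote}
Divide the features by $\sigma_2$ and the responses by $\sigma_e$. The target becomes $B=\sigma_2B^\star/\sigma_e$. Put $a=1+g\sigma_1^2/\sigma_2^2$, and let $\phi_\Sigma$ be the density of $\cN(0,\Sigma)$. For a pilot estimate $B_0$, define
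\begin{equation}\label{eq:w}
L_{B_0}(x,z)=\frac{\phi_{I}(z-B_0^\top x)}{\phi_{I+B_0^\top B_0}(z)},\qquad
w(x,z)=\frac{L_{B_0}(x,z)}{g-1+L_{B_0}(x,z)}.
\end{equation}
For a matched pair and any $B_0$, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E[w\,xx^\top]\,B=\E[x\,(wz-\nabla_zw)^\top].
\end{equation}
Both sides can be estimated without knowing the matches. Join two groups into a block $b$, and for a function $f(x,z)$ set
\begin{equation}\label{eq:T}
T_b(f)=\sum_{i,i'\in b}c_{ii'}f(x_i,z_{i'}),\qquad
c_{ii'}=\begin{cases}1&\text{if $i,i'$ are in the same group},\\ -(1-1/g)&\text{otherwise}.\end{cases}
\end{equation}
This statistic does not depend on the order of the responses within a group. If the $2g$ matched pairs are i.i.d., the unmatched terms cancel in expectation. Algorithm~\ref{alg} first shrinks the group means, which makes the pairs exactly i.i.d. It then adds the empirical version of \eqref{eq:stein} to the normal equations of the group means.

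\begin{algorithm}[tb]
\caption{\textsc{Debiased Soft Assignment}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} rescaled data, with group means $(\bar x_j,\bar z_j)$.
\STATE Set aside a set $\mathcal M$ of $2M$ groups, $M=\lfloor m/4\rfloor$, and pair them into $M$ blocks.
\STATE Let $B_0$ be least squares on the means of the other groups. Define $w$ by \eqref{eq:w}.
\FOR{$j\in\mathcal M$}
\STATE Draw $\zeta_j\sim\cN(0,(1-1/a)I_l/g)$.
\STATE Replace each feature $x$ of group $j$ by $x-(1-a^{-1/2})\bar x_j$.
\STATE Replace each response $z$ of group $j$ by $z-(1-a^{-1/2})\bar z_j+\zeta_j$.
\ENDFOR
\STATE Using the original means, and the replaced samples in $T_b$, compute
\STATE \quad $\hat G\leftarrow\sum_{j\in\mathcal M}g\bar x_j\bar x_j^\top+\sum_bT_b(w\,xx^\top)$,
\STATE \quad $\hat U\leftarrow\sum_{j\in\mathcal M}g\bar x_j\bar z_j^\top+\sum_bT_b\big(x(wz-\nabla_zw)^\top\big)$.
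\STATE \textbf{Return:} $\hat B=(\sigma_e/\sigma_2)\,\hat G^{-1}\hat U$ (or $0$ if $\hat G$ is singular).
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity.}
After $B_0^\top x$ and $(I+B_0^\top B_0)^{-1}z$ are computed for all samples, each weight and its gradient cost $O(l)$. The total is $O(ngl+n(d+l)^2)$ operations. The term $ngl$ is also the cost of the direct residual search in $\Bhard$.

\section{Analysis}\label{sec:analysis}
We bound the error of Algorithm~\ref{alg} in Theorem~\ref{thm:upper} and the information in one group in Theorem~\ref{thm:info}. The latter yields the lower bound in Theorem~\ref{thm:lower}. Throughout, $C$, $c$ and the constants in $\lesssim$ are universal. All proofs are in the Appendix.

\begin{definition}\label{def}
Let $\gamma_1\ge\dots\ge\gamma_l$ be the eigenvalues of $(\sigma_2/\sigma_e)^2B^{\star\top}B^\star$. Put $\rho_k=\sqrt{\gamma_k/(1+\gamma_k)}$ and $\cI=\frac12\sum_k\log(1+\gamma_k)$. With $\alpha_k,\beta_k$ i.i.d.\ standard normal, the effective group size is
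\[
\geff=\E\,\frac{gL}{g-1+L},\qquad
L=\exp\Big(\cI+\frac12\sum_k\rho_k(\alpha_k^2-\beta_k^2)\Big).
\]
\end{definition}
Here $\cI$ is the mutual information between a feature and its response given the group center. Appendix~\ref{app:clar} verifies that $L$ is the likelihood ratio described in the introduction and that $1\le\geff\le g$.

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1/2)$ and $q=\log(n/\delta)$, and suppose $m\ge Cq^5(d+q)(l+q)$. For every $B^\star$, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\|\hat B-B^\star\|\le C\sigma_e\sqrt{\frac{d+l+\log(1/\delta)}{m\,(g\sigma_1^2+\geff\,\sigma_2^2)}}.
\]
\end{theorem}
Compared with the first bound in \eqref{eq:old}, the within-group variance is multiplied by $\geff$. Compared with the second, there is no bias term. The theorem has no condition on the noise level, rank or conditioning, and the algorithm does not need to know $\geff$. The required number of groups is larger than in \eqref{eq:old}, by a polylogarithmic factor when $l$ is bounded.

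Next, we ask whether another method could extract more. Consider one rescaled group with $\sigma_1=0$. Let $\xi_{ik}$ be the noise of sample $i$ along the $k$-th right singular vector of $B$, and let
\[
J_{g,k}=\sum_{i=1}^g\E\,\hat\xi_{ik}^{\,2},\qquad
\hat\xi_{ik}=\E\big[\xi_{ik}\mid x_1,\dots,x_g,\{z_1,\dots,z_g\}\big].
\]
This is the Fisher information for perturbing the corresponding column of $B$ orthogonally to the range of $B$. It would equal $g$ if the correspondences were known.

\begin{theorem}\label{thm:info}
For all $g,d,l,B$ and $k$, we have $J_{g,k}\le C\geff$.
\end{theorem}
The likelihood of a group is a permanent, and the proof avoids evaluating it. Let $H_g$ be the mutual information between the unordered features and the unordered responses. Then $J_{g,k}$ is a derivative of $H_g$ in the signal strength. We also bound $J_{g,k}$ in terms of the increment $H_g-H_{g-1}$. Together these facts give a differential inequality, and a maximum principle in the signal strength and group size yields
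\[
H_g=g\,\E\log(1+L/g)+O(\geff).
\]
This is accurate enough to bound the derivative.

\begin{theorem}\label{thm:lower}
Let $B^\star$ have rank $r$ with $1\le r<d$. For every $m$ and every estimator $\tilde B$, there is an orthogonal $d\times d$ matrix $O$ such that, when the true parameter is $OB^\star$, with probability at least $1/7$,
\[
\|\tilde B-OB^\star\|\ge c\min\Bigg\{\|B^\star\|,\ \sigma_e\sqrt{\frac{d-r}{m\,(g\sigma_1^2+\geff\,\sigma_2^2)}}\Bigg\}.
\]
\end{theorem}
All matrices $OB^\star$ have the same norm and the same $\geff$. If $d\ge2l$, then $d-r\ge(d+l)/3$. In that case, under the sample size condition of Theorem~\ref{thm:upper}, the minimax rate on each such class is the smaller of \eqref{eq:rate} and the error $\|B^\star\|$ of the zero estimator.

\section{Extensions}\label{sec:ext}
\paragraph{When aggregation is free.}
The effective group size can be bounded in terms of $\cI$ alone.
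\begin{proposition}\label{prop}
We have $\frac14\min\{g,e^{\cI}\}\le\geff\le\min\{g,e^{2\cI}\}$. If $\cI\le\kappa\log g$ with $\kappa\in[0,1]$, then $\geff\le2g^{1-(1-\kappa)^2/4}$.
\end{proposition}
Thus the bound of Theorem~\ref{thm:upper} is the oracle rate whenever
\[
\det\big(I+(\sigma_2/\sigma_e)^2B^{\star\top}B^\star\big)\ge g^2 .
\]
The exponent $2$ is sharp. If $\sigma_1=0$, $d\ge 2l$ and the determinant is at most $g^{2\kappa}$ with $\kappa<1$, then for large $m$ every estimator loses a power of $g$. In the example of Section~\ref{sec:setup} the determinant is $2^l$. So $2\log_2g$ response coordinates suffice for the oracle rate, and no smaller multiple of $\log_2 g$ does.

\paragraph{More labels than features.}
In extreme classification $l$ may exceed $d$. The rate \eqref{eq:rate} then remains locally optimal at every matrix of rank less than $d$.
\begin{theorem}\label{thm:local}
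Fix $g,d,l$, the variances, a matrix $B^\star$ of rank less than $d$, and a neighborhood $\mathcal U$ of $B^\star$. Let $\geff$ be computed at $B^\star$. For all sufficiently large $m$ and every estimator, there is a parameter in $\mathcal U$ at which the error is at least $c$ times \eqref{eq:rate} with probability at least $1/7$.
\end{theorem}

\section{Conclusions \& Discussion}
A shuffled group of $g$ independent Gaussian samples is worth $\geff$ labeled samples, up to universal constants, and one debiased soft assignment step realizes this value. Several questions remain. First, Algorithm~\ref{alg} uses the three variances, which the estimators of~\cite{SYSD} do not need. Can it be made adaptive to them? Second, can the required number of groups be reduced from about $dl$ to about $d+l$? Third, when $B^\star$ has rank $d$, Theorem~\ref{thm:upper} applies but our lower bounds do not, and the optimal rate may be smaller.

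\appendix
\section{Clarifications}\label{app:clar}
\paragraph{Notations.}
All proofs use the rescaled units of Section~\ref{sec:alg}. Since $\geff\ge1$, the quantity $\sigma_2^2(a+\geff)$ is within a factor $2$ of $g\sigma_1^2+\geff\sigma_2^2$. We write $\|\cdot\|_F$ for the Frobenius norm and $|W|_p=(\E|W|^p)^{1/p}$.

Let $P$ be the law of $(x,z)$, where $z=B^\top x+\xi$ and $x,\xi$ are independent standard Gaussian vectors. Let $P_0$ be the product of its marginals. For functions of such pairs, $\E$ refers to $P$ and $\E_0$ to $P_0$. Put
\[
\Sigma=I+B^\top B,\qquad y=\Sigma^{-1/2}z,\qquad L=L_B=\frac{dP}{dP_0},\qquad w_*=\frac{L}{g-1+L}.
\]
We use the singular bases $(u_k)$ and $(v_k)$ of $B$ as coordinates. If $d\ne l$, we pad the shorter vectors with independent dummy coordinates having $\gamma_k=0$. With $\tau_k=\sqrt{1-\rho_k^2}$,
\[
y_k=\rho_kx_k+\tau_k\xi_k,\qquad(\Sigma^{-1}z)_k=\tau_ky_k,\qquad
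\log L=\cI+\tfrac12\textstyle\sum_k(y_k^2-\xi_k^2).
\]
Choose $\varphi_k\in(0,\pi/4]$ with $\cos2\varphi_k=\rho_k$, and define i.i.d.\ standard normals $\alpha_k,\beta_k$ by
\[
x_k=\alpha_k\cos\varphi_k-\beta_k\sin\varphi_k,\qquad
\xi_k=\alpha_k\sin\varphi_k+\beta_k\cos\varphi_k.
\]
Then $y_k=\alpha_k\cos\varphi_k+\beta_k\sin\varphi_k$ and $y_k^2-\xi_k^2=\rho_k(\alpha_k^2-\beta_k^2)$. This agrees with Definition~\ref{def}, so $\geff=g\E w_*\le g$. Jensen's inequality gives $\geff=\E_0[gL^2/(g-1+L)]\ge1$.

\paragraph{Standard tools.}
Besides elementary Gaussian tail bounds and symmetrization, we use the following results. In the first three, $p\ge2$.
\begin{itemize}
\item \emph{Rosenthal inequalities} \cite[Theorem A.1]{CGT}. Let $W_i$ be independent symmetric matrices of size at most $e^{2p}$, and put $\mu=\big|\max_i\|W_i\|\big|_p$. If they are positive semidefinite, then $\big|\|\sum W_i\|\big|_p\lesssim\|\sum\E W_i\|+p\mu$. If they are centered, then $\big|\|\sum W_i\|\big|_p\lesssim\sqrt{p\|\sum\E W_i^2\|}+p\mu$.
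\item \emph{Decoupling} \cite[Theorem 3.1.1]{dlPG}. Let $W_i$ be independent, with independent copies $W_i'$. For vector-valued kernels, the $L^p$ norm of $\sum_{i\ne j}f_{ij}(W_i,W_j)$ is at most $C$ times that of $\sum_{i\ne j}f_{ij}(W_i,W_j')$.
\item \emph{Hypercontractivity} \cite[Section 3.2]{dlPG}. A polynomial of degree at most two in independent Gaussians or signs, with values in a Euclidean space, has $L^p$ norm at most $p$ times its $L^2$ norm.
\item \emph{Assouad's lemma} \cite[Theorem 2.12]{Tsy}. Suppose laws indexed by $\{\pm1\}^s$ are within total variation $1/2$ at neighboring indices. Then every estimator of the index has expected Hamming error at least $s/4$ at some index. At that index, its error is therefore at least $s/8$ with probability at least $1/7$.
\end{itemize}

\section{Proofs}
We begin with two lemmas. The first is the reason that the constants do not depend on the dimension.

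\begin{lemma}\label{lem:tilt}
Let $\omega=L/(\kappa+L)$ with $\kappa\ge0$, and let $\Et f=\E[\omega f]/\E\omega$. For all $k$, all $u\in\R^d$ and all unit $v\in\R^l$:
\begin{enumerate}
\item[(a)] $\Et\exp(\xi_k^2/16)\le\sqrt2$ and $\Et\min\{\xi_k^2,1\}\ge c$;
\item[(b)] $\Et\,xx^\top\succeq I/2$;
\item[(c)] $\Et\big[\langle u,x\rangle^2(\langle v,\xi\rangle^2+\langle v,\Sigma^{-1}z\rangle^2)\big]\lesssim\Et\langle u,x\rangle^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under $\Et$, the signs of all $\alpha_k,\beta_k$ are uniform, mutually independent, and independent of the absolute values. The weight $\omega$ is nondecreasing in $L$, while $\omega/L$ is nonincreasing. Let $Z$ be standard normal. Conditionally on all other variables, we therefore have, in the likelihood ratio order,
\begin{equation}\label{eq:lr}
|Z|\le_{\rm lr}|\alpha_k|\le_{\rm lr}\frac{|Z|}{\sqrt{1-\rho_k}},\qquad
\frac{|Z|}{\sqrt{1+\rho_k}}\le_{\rm lr}|\beta_k|\le_{\rm lr}|Z|.
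\end{equation}
This order means that the ratio of the densities is monotone, and it implies stochastic domination.

Put $\bar\alpha_k=\alpha_k\sin\varphi_k$. Since $2\sin^2\varphi_k=1-\rho_k$, the variable $|\bar\alpha_k|$ is conditionally dominated by $|Z|/\sqrt2$. Also
\[
|\xi_k|\le|\bar\alpha_k|+|\beta_k|,\qquad|\tau_ky_k|\le2(|\bar\alpha_k|+|\beta_k|).
\]
Cauchy--Schwarz gives $\Et\exp(\xi_k^2/16)\le\E\exp(Z^2/4)=\sqrt2$. When $\alpha_k$ and $\beta_k$ have equal signs, $|\xi_k|\ge|\beta_k|/\sqrt2$. Together with \eqref{eq:lr}, this proves (a). By sign symmetry $\Et xx^\top$ is diagonal, and $\Et x_k^2\ge\frac12\Et\alpha_k^2\ge\frac12$. This proves (b).

The likelihood ratio order is preserved when both densities are reweighted by the square of their argument. Hence $\Et[\alpha_k^2\bar\alpha_k^2]\le\frac32\Et\alpha_k^2$. Conditioning and \eqref{eq:lr} bound each of the other terms of $\Et[(\alpha_k^2+\beta_k^2)(\bar\alpha_{k'}^2+\beta_{k'}^2)]$ by $3\Et\alpha_k^2$. Since $x_k^2\le\alpha_k^2+\beta_k^2$, it follows that
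\[
\Et[x_k^2(\xi_{k'}^2+\tau_{k'}^2y_{k'}^2)]\lesssim\Et x_k^2\qquad\text{for all }k,k'.
\]
Now average over independent sign changes of the pairs $(\alpha_k,\beta_k)$. Cauchy--Schwarz and the fourth moment bound for sums of signs give
\[
\Et[\langle u,x\rangle^2\langle v,\xi\rangle^2]\le3\sum_{k,k'}\langle u,u_k\rangle^2\langle v,v_{k'}\rangle^2\,\Et[x_k^2\xi_{k'}^2]\lesssim\Et\langle u,x\rangle^2 .
\]
The same argument applies with $\Sigma^{-1}z$ in place of $\xi$.
\end{proof}

\begin{lemma}\label{lem:T}
Let $T$ be the statistic \eqref{eq:T} on $2g$ i.i.d.\ pairs from $P$. Let $f$ take values in a Euclidean space, and let $Y=\|f\|^2/w_*$ be integrable under $P$. Then $\E T(f)=2g\E f$ and $\E\|T(f)-\E T(f)\|^2\lesssim g\E Y$. For $q\ge\max\{4,\log 2g\}$,
\[
\big|\|T(f)-\E T(f)\|\big|_q\lesssim q\sqrt{g\E Y}+q^2|Y|_{q/2}^{1/2}.
\]
\end{lemma}
\begin{proof}
Index the responses by their true partners. The off-diagonal entries in each row and column of $(c_{ij})$ sum to zero. With $f^\circ=f-\E_xf-\E_zf+\E_0f$, where $\E_x$ and $\E_z$ integrate against the marginals, we get
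\[
T(f)=\sum_if(x_i,z_i)+\sum_{i\ne j}c_{ij}f^\circ(x_i,z_j).
\]
The second sum has mean zero, which gives the first claim. Let $h=\|f\|^2=w_*Y$. For the second sum, decouple, symmetrize in each index, and apply hypercontractivity to the signs. For the first sum, symmetrize once and do the same. For every $p\ge1$ this gives
\begin{equation}\label{eq:sq}
\big|\|T(f)-\E T(f)\|\big|_{2p}\lesssim p\,\Big|\sum_ih(x_i,z_i)\Big|_p^{1/2}+p\,\Big|\sum_{i,j}h(x_i,z_j')\Big|_p^{1/2},
\end{equation}
where the $z_j'$ are independent of the $x_i$. From $w_*\le\min\{1,2L/g\}$ we have
\[
h\le Y,\qquad g\E_zh\le2\E[Y\mid x],\qquad g\E_xh\le2\E[Y\mid z],\qquad\E_0h^p\le\E Y^p.
\]
Taking $p=1$ proves the variance bound.

Now take $p=q/2$, so that $(2g)^{1/p}\le e^2$. For $2g$ i.i.d.\ nonnegative variables, Rosenthal's inequality gives $|\sum W_i|_p\lesssim g\E W_1+p|W_1|_p$. Apply this in $j$ conditionally on the $x_i$, and then in $i$:
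\[
\Big|\sum_{i,j}h(x_i,z_j')\Big|_p\lesssim g^2\E_0h+p|g\E_zh|_p+p|g\E_xh|_p+p^2(\E_0h^p)^{1/p}\lesssim g\E Y+p^2|Y|_p.
\]
One application gives the same bound for the diagonal sum. Substituting in \eqref{eq:sq} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By enlarging $C$ we may assume $q\ge4$. Note also that $2g$, $M$ and $dl$ are at most $e^q$.

\emph{Step 1: the replaced samples.}
In each group, $\sqrt g\,\bar x\sim\cN(0,aI)$ and $\sqrt g\,\bar\xi\sim\cN(0,I)$ are independent of each other and of all $x_i-\bar x$ and $\xi_i-\bar\xi$. The replaced feature is $(x_i-\bar x)+a^{-1/2}\bar x$. The replaced response equals $B^\top$ times this feature, plus $(\xi_i-\bar\xi)+a^{-1/2}\bar\xi+\zeta$. Both $a^{-1/2}\bar x$ and $a^{-1/2}\bar\xi+\zeta$ have law $\cN(0,I/g)$. Hence the replaced pairs are i.i.d.\ from $P$.

\emph{Step 2: the pilot.}
Let $\Delta=B_0-B$. The pilot design has at least $m/2$ independent rows $\sqrt g\,\bar x_j$. Its smallest squared singular value is at least $am/8$ with probability at least $1-e^{-q}$. On this event, $\|\Delta\|_F^2$ is at most $8/(am)$ times a $\chi^2_{dl}$ variable. So, with probability at least $1-2e^{-q}$,
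\[
\|\Delta\|_F\le\varepsilon:=c_1/q,
\]
where $c_1$ can be made any small constant by enlarging $C$. We condition on such a pilot. It is independent of the blocks.

Let $\Sigma_0=I+B_0^\top B_0$ and $\Theta=\Sigma^{1/2}\Sigma_0^{-1}\Sigma^{1/2}-I$. Since $\|B\Sigma^{-1/2}\|\le1$ and $\|\Sigma^{-1/2}\|\le1$, we have $\|\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}-I\|_F\le2\varepsilon+\varepsilon^2$. Hence $\|\Theta\|_F\lesssim\varepsilon$. The quadratic polynomial
\[
\vartheta:=\log\frac{L_{B_0}}{L}=\xi^\top\Delta^\top x-\tfrac12\|\Delta^\top x\|^2+\tfrac12\big(y^\top\Theta y-\log\det(I+\Theta)\big)
\]
satisfies $|\vartheta|_2\lesssim\varepsilon$, because $\log\det(I+\Theta)=\operatorname{tr}\Theta+O(\varepsilon^2)$. Hypercontractivity gives $\E\exp(c|\vartheta|/\varepsilon)\le2$. In particular $|e^{|\vartheta|}|_{2q}\le2$. As $\log w$ is a $1$-Lipschitz function of $\log L_{B_0}$,
\begin{equation}\label{eq:ww}
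e^{-|\vartheta|}w_*\le w\le e^{|\vartheta|}w_*,\qquad w^2/w_*\le e^{|\vartheta|}.
\end{equation}

Define $s(x,z)=w\,(z-B^\top x)-\nabla_zw$. Then $\E[xs^\top]=0$ by \eqref{eq:stein}. Differentiating $w$ gives
\begin{equation}\label{eq:s}
s=w\big[\xi+(1-w)(\xi-\Sigma^{-1}z-\eta)\big],\qquad\eta=\Delta^\top x+\Sigma^{-1/2}\Theta y.
\end{equation}
Under $P$, the vector $\eta$ is centered Gaussian with covariance at most $C\varepsilon^2I$.

\emph{Step 3: second moments.}
Let $G=g\E[w_*xx^\top]$. By Lemma~\ref{lem:tilt}(b), $G\succeq\geff I/2\succeq I/2$. We claim that, for all $u$ and all unit $v$,
\begin{align}
g\E[w\langle u,x\rangle^2]&\ge c\,u^\top Gu,\label{eq:m1}\\
g\E[\langle u,x\rangle^2\langle v,s\rangle^2/w_*]&\lesssim u^\top Gu,\label{eq:m2}\\
g\E[w^2\langle u,x\rangle^2\|x\|^2/w_*]&\lesssim(d+q)\,u^\top Gu.\label{eq:m3}
\end{align}
Let $\mathcal E$ be the event that $|\vartheta|\le1$, $|\langle v,\eta\rangle|\le1$ and $\|x\|^2\le C(d+q)$. For small $c_1$, we have $P(\mathcal E^c)\le(10g)^{-4}$. Then $g\E[\langle u,x\rangle^2;\mathcal E^c]\le\|u\|^2/4\le u^\top Gu/2$, so \eqref{eq:m1} follows from \eqref{eq:ww}.

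The contributions of $\mathcal E$ to \eqref{eq:m2} and \eqref{eq:m3} obey the stated bounds by \eqref{eq:ww}, \eqref{eq:s} and Lemma~\ref{lem:tilt}(c). On $\mathcal E^c$, use $w^2/w_*\le e^{|\vartheta|}$ and H\"older's inequality with four equal exponents. The contributions are at most $CgP(\mathcal E^c)^{1/4}\|u\|^2$ and $d$ times that amount, respectively. Since $\|u\|^2\le2u^\top Gu$, the claim follows.

Put $D=aI+G$, and for each block define
\begin{align*}
A_b&=D^{-1/2}\Big[\sum_jg\bar x_j\bar x_j^\top+T_b(wxx^\top)\Big]D^{-1/2},\\
S_b&=D^{-1/2}\Big[\sum_jg\bar x_j\bar\xi_j^\top+T_b(xs^\top)\Big],
\end{align*}
where $j$ ranges over the two groups of the block. The pairs $(A_b,S_b)$ are i.i.d. By Lemma~\ref{lem:T} and \eqref{eq:m1}, $\E S_b=0$ and $\E A_b\succeq cI$. Whenever $\hat G$ is invertible,
\begin{equation}\label{eq:err}
\hat G^{-1}\hat U-B=D^{-1/2}\Big(\sum_bA_b\Big)^{-1}\sum_bS_b.
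\end{equation}

We next record four bounds, the first and third for unit vectors $u,v$:
\begin{align}
\E\|(A_b-\E A_b)u\|^2&\lesssim d+q,&\big|\|A_b-\E A_b\|_F\big|_q&\lesssim q^2(d+q),\label{eq:A}\\
\E(u^\top S_bv)^2&\lesssim1,&\big|\|S_b\|_F\big|_q&\lesssim q^2\sqrt{(d+q)(l+q)}.\label{eq:S}
\end{align}
By the triangle inequality, the mean terms and the $T_b$ terms can be treated separately. The mean terms satisfy all four bounds, since $D^{-1/2}\sqrt g\,\bar x_j$ and $\sqrt g\,\bar\xi_j$ are Gaussian with covariance at most $I$. For the $T_b$ terms, the bounds on the left follow from the variance bound of Lemma~\ref{lem:T}, with \eqref{eq:m3} and \eqref{eq:m2} applied to $D^{-1/2}u$.

For the bounds on the right, apply the last part of Lemma~\ref{lem:T} in the Frobenius norm. Summing \eqref{eq:m3} or \eqref{eq:m2} over orthonormal bases gives $g\E Y\lesssim d(d+q)$ for $A_b$ and $g\E Y\lesssim dl$ for $S_b$. By \eqref{eq:ww} and \eqref{eq:s}, $Y$ is at most
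\[
e^{|\vartheta|}\|x\|^4\qquad\text{and}\qquad e^{|\vartheta|}\|x\|^2(2\|\xi\|+\|\Sigma^{-1}z\|+\|\eta\|)^2
\]
in the two cases. H\"older's inequality and Gaussian moments give $|Y|_{q/2}\lesssim(d+q)^2$ and $|Y|_{q/2}\lesssim(d+q)(l+q)$, respectively. This proves \eqref{eq:A} and \eqref{eq:S}.

\emph{Step 4: concentration.}
Since $M\le e^q$, taking a maximum over blocks changes $L^q$ and $L^{q/2}$ norms by at most a constant factor. Rosenthal's inequality and \eqref{eq:A} give
\[
\Big|\big\|\textstyle\sum_b(A_b-\E A_b)\big\|\Big|_q\lesssim\sqrt{qM(d+q)}+q^3(d+q).
\]
By Markov's inequality and the assumption on $m$, we get $\sum_bA_b\succeq cMI$ with probability at least $1-e^{-q}$.

For the other sum, let $\mathbf s_b=\operatorname{vec}(S_b)$, $K=I+\E\mathbf s_b\mathbf s_b^\top$ and $W_b=K^{-1/2}\mathbf s_b\mathbf s_b^\top K^{-1/2}$. Then $\E W_b\preceq I$ and $\|W_b\|\le\|S_b\|_F^2$. By \eqref{eq:S}, the quadratic form of $K$ is at most $C$ at $\operatorname{vec}(uv^\top)$ for all unit $u,v$. Hence
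\[
\nu^2:=\sup_{\|u\|=\|v\|=1}\sum_b(u^\top S_bv)^2\lesssim\Big\|\sum_bW_b\Big\|.
\]
Rosenthal's inequality now gives $|\nu^2|_{q/2}\lesssim M+q^5(d+q)(l+q)\lesssim M$.

Let $p=\max\{2,\log(3/\delta)\}\le q$. Symmetrize $\sum_bS_b$ with random signs. Conditionally on the $S_b$, apply Hoeffding's inequality on $1/4$-nets of the two unit spheres, which contain at most $9^{d+l}$ pairs. This gives
\[
\Big|\big\|\textstyle\sum_bS_b\big\|\Big|_p\lesssim\sqrt{d+l+p}\;|\nu|_p\lesssim\sqrt{M(d+l+p)}.
\]
By Markov's inequality, the same bound holds for $\|\sum_bS_b\|$ with probability at least $1-\delta/3$. The total failure probability is at most $3e^{-q}+\delta/3\le\delta$. Since $D\succeq(a+\geff/2)I$, the theorem follows from \eqref{eq:err}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
We use the pairs $(x_i,y_i)$ and the parameters $t_k=\frac12\log(1+\gamma_k)\ge0$. In these coordinates $P_0$ is standard Gaussian for every $t$. We allow all group sizes $g\ge1$. The shuffled sample has density
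\[
\Lambda_g=\frac1{g!}\sum_\pi\prod_{i=1}^gL(x_i,y_{\pi(i)})
\]
with respect to $P_0^{\otimes g}$. Define
\[
H_g=\E\log\Lambda_g,\qquad F_g=g\E\log(1+L/g),\qquad R_g=g\E\omega,\qquad\omega=\frac L{g+L},
\]
and $H_0=F_0=R_0=0$. We have $R_g\le\geff\le2R_g$. This is pointwise for $g\ge2$. For $g=1$ it follows from $R_1=\E_0[L^2/(1+L)]\ge1/2$. All these quantities, and $J_{g,k}$, are continuous in $t$ by dominated convergence.

\emph{Step 1: derivatives in the signal strength.}
Fix $k$ with $t_k>0$. Let $\mathcal P_s$ and $\nabla$ be the Ornstein--Uhlenbeck semigroup and the gradient in the variables $(x_{ik})_{i\le g}$. By Mehler's formula, applying $\mathcal P_s$ to $f\in\{L,\Lambda_g\}$ replaces $\rho_k$ by $e^{-s}\rho_k$. Along this flow $dt_k/ds=-\gamma_k$. Integration by parts therefore gives
\[
\partial_{t_k}\E_0\psi(f)=\gamma_k^{-1}\E_0\big[\psi''(f)\|\nabla f\|^2\big].
\]
We use this for $\psi(f)=f\log f$, $gf\log(1+f/g)$ and $gf^2/(g+f)$. The calculation is justified because the laws are finite mixtures of nondegenerate Gaussians, whose log-densities and their derivatives grow polynomially. We have $\partial_{x_k}\log L=\sqrt{\gamma_k}\,\xi_k$, and so $\partial_{x_{ik}}\log\Lambda_g=\sqrt{\gamma_k}\,\hat\xi_{ik}$. It follows that
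\begin{equation}\label{eq:der}
\partial_{t_k}H_g=J_{g,k},\qquad
\partial_{t_k}F_g=g\E[\omega(2-\omega)\xi_k^2],\qquad
\partial_{t_k}R_g=2g\E[\omega(1-\omega)^2\xi_k^2].
\end{equation}
By Lemma~\ref{lem:tilt}(a), the last two derivatives lie in $[0,CR_g]$.

The identity $\nabla\mathcal P_s=e^{-s}\mathcal P_s\nabla$ and Cauchy--Schwarz give
\[
\frac{\|\nabla\mathcal P_s\Lambda_g\|^2}{\mathcal P_s\Lambda_g}\le e^{-2s}\,\mathcal P_s\Big(\frac{\|\nabla\Lambda_g\|^2}{\Lambda_g}\Big).
\]
Since $\gamma_kJ_{g,k}=\E_0[\|\nabla\Lambda_g\|^2/\Lambda_g]$ and $\gamma_k/\rho_k^2=e^{2t_k}$, we conclude that
\begin{equation}\label{eq:mono}
e^{2t_k}J_{g,k}\ \text{ is nondecreasing in }t_k.
\end{equation}

\emph{Step 2: removing one sample.}
Given the shuffled sample, the posterior probability that $x_1$ is matched to $y_j$ is
\[
p_j=\frac{L(x_1,y_j)\,\Lambda_{g-1}(x_{-1},y_{-j})}{g\,\Lambda_g},
\]
where $\Lambda_0=1$ and a negative subscript removes that entry. We compare it with
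\[
Q_j=\frac{L(x_1,y_j)}{g-1+L(x_1,y_j)},\qquad\text{through}\qquad
\mathsf D=\sum_j\Big(p_j\log\frac{p_j}{Q_j}-p_j+Q_j\Big)\ge0.
\]
Let $h_j=(y_{jk}-\rho_kx_{1k})/\tau_k$, so that $\hat\xi_{1k}=\sum_jp_jh_j$. Sums over $j$ do not depend on the order of the responses, so we may use the true order. Given $x_1$, the $y_j$ are independent. The law of $y_1$ has density $L(x_1,\cdot)$ with respect to the marginal, and the others have the marginal law. For a function $\chi$, it follows that
\begin{align}
\E\Big[\sum_jQ_j\chi(h_j)\,\Big|\,x_1\Big]&=\E\Big[\frac{L+g-1}{g-1+L}\,\chi(\xi_k)\,\Big|\,x=x_1\Big]=\E\chi(\xi_k),\label{eq:Qmean}\\
\operatorname{Var}\Big(\sum_jQ_j\chi(h_j)\Big)&\le\E\Big[\frac{L^2+(g-1)L}{(g-1+L)^2}\,\chi(\xi_k)^2\Big]=\E[w_*\chi(\xi_k)^2].\label{eq:Qvar}
\end{align}
The second line uses that the conditional mean in the first is constant.

In particular $\E\sum_jQ_j=1$. Since $(p_j)$ is the posterior of the true match, $\E\mathsf D=\E\log(p_1/Q_1)$ in the true order. That is,
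\[
\E\mathsf D=\E\log\frac{g-1+L}{g}-(H_g-H_{g-1}).
\]
The map $g\mapsto g\log(1+L/g)$ is concave on $[0,\infty)$. Hence $F_g-F_{g-1}\ge\E\log(1+L/g)-R_g/g$. With $X_g=H_g-F_g$, we obtain
\begin{equation}\label{eq:cavity}
g(X_g-X_{g-1})\le R_g-g\E\mathsf D.
\end{equation}

\emph{Step 3: the divergence controls the information.}
Let $U=\sum_jQ_jh_j$ and $V=\sum_jQ_j\exp(h_j^2/32)$. By \eqref{eq:Qmean}, $\E U=0$ and $\E V\le2$. By \eqref{eq:Qvar} and Lemma~\ref{lem:tilt}(a),
\[
\E U^2+\operatorname{Var}V\lesssim R_g/g.
\]
The inequality $p\theta\le p\log(p/Q)-p+Qe^\theta$ gives $\sum_jp_jh_j^2\le32(\mathsf D+V)$. Clearly $\sum_jQ_jh_j^2\le32V$. Also $\sum_j(\sqrt{p_j}-\sqrt{Q_j})^2\le\mathsf D$.

If $\mathsf D\le1$ and $V\le\E V+1$, Cauchy--Schwarz yields
\[
(\hat\xi_{1k}-U)^2\le2\mathsf D\sum_j(p_j+Q_j)h_j^2\lesssim\mathsf D.
\]
Otherwise $\mathsf D+(V-\E V)^2\ge1$, and
\[
\hat\xi_{1k}^{\,2}\le\sum_jp_jh_j^2\le32(\mathsf D+V)\lesssim\mathsf D+(V-\E V)^2.
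\]
In both cases $\hat\xi_{1k}^{\,2}\lesssim\mathsf D+U^2+(V-\E V)^2$. Since $J_{g,k}=g\E\hat\xi_{1k}^{\,2}$, there is a universal $C_1\ge1$ with
\begin{equation}\label{eq:JD}
J_{g,k}\le C_1(g\E\mathsf D+R_g).
\end{equation}

\emph{Step 4: a maximum principle.}
For a sequence of functions $W_g(t)$, define
\[
(\mathcal D_kW)_g=\partial_{t_k}W_g+C_1g(W_g-W_{g-1}).
\]
In $\mathcal D_kX$, the terms with $\E\mathsf D$ from \eqref{eq:cavity} and \eqref{eq:JD} cancel. Together with \eqref{eq:der}, this gives $(\mathcal D_kX)_g\le2C_1R_g$.

Concavity of $g\mapsto gL/(g+L)$ gives $R_g-R_{g-1}\ge\E\omega^2$. Using \eqref{eq:der}, the bound $2(1-\omega)^2+\omega\ge7/8$, and Lemma~\ref{lem:tilt}(a), we get
\[
(\mathcal D_kR)_g\ge g\E\big[\omega\{2(1-\omega)^2\xi_k^2+\omega\}\big]\ge\tfrac78\,g\E[\omega\min\{\xi_k^2,1\}]\ge cR_g.
\]
So $W=X-C_2R$ satisfies $\mathcal D_kW\le0$ for all $k$, for a universal $C_2$. Moreover $W_0=0$, and $W_g(0)\le0$ because $H_g(0)=0$.

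Suppose $W_{g-1}\le0$ everywhere. Then $\partial_{t_k}W_g+C_1gW_g\le0$, so $\exp(C_1g\sum_kt_k)\,W_g(t)$ is nonincreasing in every coordinate. Hence $W_g\le0$ everywhere. By induction,
\begin{equation}\label{eq:Hup}
H_g\le F_g+C_2R_g\qquad\text{for all $g$ and $t$}.
\end{equation}

\emph{Step 5: the reverse inequality.}
Give the pair $(x_i,y_j)$ the weight $\lambda_{ij}=(L/g)\mathbf 1\{L>g\}$, with $L=L(x_i,y_j)$. Let $\Phi$ be the sum, over all partial matchings of features to responses, of the product of the weights. The empty matching contributes $1$. With $\theta=P(L>g)$,
\[
\E_0\Phi=\sum_{s=0}^g\binom gs^2s!\,(\theta/g)^s\le e^{g\theta}.
\]
The function $\Phi$ does not depend on the order of the responses, and $\Phi\ge\prod_i(1+\lambda_{ii})$ in the true order. The variational formula for relative entropy gives $H_g\ge\E\log\Phi-\log\E_0\Phi$. Therefore
\begin{equation}\label{eq:Hlow}
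H_g\ge g\E[\log(1+L/g);L>g]-g\theta\ge F_g-\E\min\{L,g\}\ge F_g-2R_g.
\end{equation}

\emph{Step 6: conclusion.}
Let $t'$ be obtained from $t$ by increasing $t_k$ by $1$. The derivative bounds after \eqref{eq:der} and Gr\"onwall's inequality give $R_g(t')\lesssim R_g(t)$ and $F_g(t')-F_g(t)\lesssim R_g(t)$. By \eqref{eq:der}, \eqref{eq:mono}, \eqref{eq:Hup} and \eqref{eq:Hlow},
\[
\tfrac13J_{g,k}(t)\le H_g(t')-H_g(t)\le F_g(t')-F_g(t)+C_2R_g(t')+2R_g(t)\lesssim R_g(t)\le\geff.
\]
The case $t_k=0$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For densities $p,p'$, write $\mathsf h=\|\sqrt p-\sqrt{p'}\|_{L^2}$. Total variation is at most $\mathsf h$. Moreover $\mathsf h^2$ is at most the relative entropy and is subadditive on products. Let $\mathsf h_0(B',B'')$ be this distance for one shuffled group with $\sigma_1=0$.

For general $\sigma_1$, a group splits into two independent parts: its means, and its centered, shuffled samples. The means have relative entropy $\frac a2\|B'-B''\|_F^2$. The law of the centered part does not depend on $\sigma_1$, so its distance is at most $\mathsf h_0$ by data processing. For the full data set,
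\begin{equation}\label{eq:hel}
\mathsf h^2\le m\Big(\frac a2\|B'-B''\|_F^2+\mathsf h_0(B',B'')^2\Big).
\end{equation}
By Minkowski's inequality, $\mathsf h_0$ is at most half the integral of the square root of the Fisher information along any smooth path from $B'$ to $B''$.

Let $u$ be a unit vector orthogonal to the range of $B$. With $\sigma_1=0$, the score at $B$ in the direction $uv_k^\top$ is the conditional expectation of the paired score. It equals $\sum_i\langle u,x_i\rangle\hat\xi_{ik}$. The variables $\langle u,x_i\rangle$ are i.i.d.\ standard normal. They are independent of all $B^\top x_i$ and $z_i$, and hence of all $\hat\xi_{ik}$. The Fisher information in this direction is therefore $J_{g,k}$, which is at most $C\geff$ by Theorem~\ref{thm:info}.

For unit $u$ in the span of $u_1,u_{r+1},\dots,u_d$, let
\[
B(u)=B+\sqrt{\gamma_1}\,(u-u_1)v_1^\top.
\]
This matrix has the form $OB$. Along a great circle in this sphere, the velocity of $u$ is orthogonal to the range of $B(u)$. So the Fisher information at unit speed is at most $C\gamma_1\geff$ at every point.

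Put $s=d-r$. For $\varepsilon^2\le1/s$ and $\iota\in\{\pm1\}^s$, let
\[
B_\iota=B\Big(\sqrt{1-s\varepsilon^2}\,u_1+\varepsilon\sum_{i=1}^s\iota_iu_{r+i}\Big).
\]
Neighboring indices are joined by an arc of length at most $\pi\varepsilon$. By \eqref{eq:hel}, their laws satisfy $\mathsf h^2\lesssim m(a+\geff)\gamma_1\varepsilon^2$. Choose
\[
\varepsilon^2=\min\Big\{\frac1s,\ \frac{c}{m(a+\geff)\gamma_1}\Big\},
\]
so that Assouad's lemma applies. Estimate $\iota_i$ by the sign of $u_{r+i}^\top\tilde Bv_1$. Each wrong sign contributes at least $\gamma_1\varepsilon^2$ to $\|(\tilde B-B_\iota)v_1\|^2$. So, for some $\iota$, with probability at least $1/7$,
\[
\|\tilde B-B_\iota\|^2\ge\frac{s\gamma_1\varepsilon^2}{8}=\frac18\min\Big\{\gamma_1,\ \frac{c\,(d-r)}{m(a+\geff)}\Big\}.
\]
Undoing the rescaling proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
The variable $\log L-\cI$ is symmetric, so $P(L\ge e^{\cI})\ge1/2$. Since $gL/(g-1+L)\ge\frac12\min\{g,L\}$, the lower bound follows. For $\theta\in[0,1]$, convexity of $-\log(1-\cdot)$ gives
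\[
\E L^\theta=e^{\theta\cI}\prod_k(1-\theta^2\rho_k^2)^{-1/2}\le e^{(\theta+\theta^2)\cI},
\]
with equality at $\theta=1$. By Jensen's inequality, $\geff\le g\E L/(g-1+\E L)\le\min\{g,e^{2\cI}\}$.

Finally, $w_*\le\min\{1,2L/g\}\le2(L/g)^\theta$. If $\cI\le\kappa\log g$, this gives $\geff\le2g^{1-\theta(1-\kappa)+\theta^2}$. Take $\theta=(1-\kappa)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $r<d$ be the rank. Let $V_1,\dots,V_s$ be the larger of the two families $\{u_iv_1^\top:r<i\le d\}$ and $\{u_dv_k^\top:k\le l\}$. Since $r\le l$, we have $s\ge(d+l)/3$.

As shown in the proof of Theorem~\ref{thm:lower}, with $\sigma_1=0$ the Fisher information at $B$ in each direction $V_i$ is at most $C\geff$. It is continuous in the parameter by dominated convergence. So it is at most $2C\geff$ on a ball around $B$ inside the rescaled neighborhood.

Let $B_\iota=B+\varepsilon\sum_i\iota_iV_i$ for $\iota\in\{\pm1\}^s$, with $\varepsilon^2=c/(m(a+\geff))$. For large $m$ these matrices lie in the ball. Joining neighbors by segments and using \eqref{eq:hel} shows that Assouad's lemma applies. The $V_i$ are orthonormal and share a left or a right factor, so $\|A\|^2\ge\sum_i\langle A,V_i\rangle^2$ for every matrix $A$. Estimate $\iota_i$ by the sign of $\langle\tilde B-B,V_i\rangle$. For some $\iota$, we get $\|\tilde B-B_\iota\|^2\ge s\varepsilon^2/8$ with probability at least $1/7$. Undoing the rescaling proves the theorem.
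\end{proof}
\end{document}
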